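# The Price of Varying Budgets in Episodic Bandits with Knapsacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic contextual bandits with knapsacks when the action is a payment, as in first price auctions and dynamic procurement. A decision maker (DM) faces $T$ episodes of $H$ requests, chooses among $L$ payment levels, and observes only whether each offer converts. The conversion probability is an unknown non-decreasing function of the payment. We show that the way budgets vary across episodes changes the exponent of the minimax regret. For constant or i.i.d. budgets, we achieve regret $\tilde O(H^2T^{2/3})$. For arbitrary budgets, we achieve $\tilde O(H^2T^{5/7})$. Both bounds are polylogarithmic in $L$, and some dependence on $L$ is necessary. The exponent $2/3$ is optimal, and $5/7$ is the smallest exponent valid for all $H$. Specifically, for each even $H$ and large $L$, one fixed budget sequence forces regret $\Omega(T^{(5H-2)/(7H-2)})$, even when it is announced in advance.

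## 1 Introduction

Cheung and Li [11] introduce an episodic model of contextual bandits with knapsacks (BwK). Every episode has its own hard budget, the budgets vary arbitrarily, and the benchmark is the optimal adaptive policy of each episode. In two of their applications, first price auctions and dynamic procurement, the action is an amount of money in $\{0,\dots,L\}$. For auctions on distinct items, with rewards normalized to $[0,1]$, their regret bound is $\tilde O(HL^{3/2}\sqrt T+H^2L^2)$. It is the same for constant and varying budgets, and it is vacuous once $L\ge T^{1/3}$.

Does a varying budget make learning harder? One might expect not. The budget is a single number, it is known before the episode starts, and it has no effect on the conversion model. We show that it does make learning harder once money is finely divided. For fixed $H\geq 2$ and i.i.d. budgets, the minimax regret is $\min\{\sqrt{LT},T^{2/3}\}$ up to logarithmic factors. For arbitrary budgets and long episodes, the regret keeps growing as $\sqrt{LT}$ until $L$ is about $T^{3/7}$, and stops at $T^{5/7}$. Four requests per episode already separate the two cases.

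The cause is an asymmetry of hard budgets. Bidding slightly less than planned only lowers the chance of winning. Bidding slightly more can make a later purchase unaffordable. A well-ordered budget sequence therefore controls when each bid can be tested cheaply.

**Related Works.** Without budgets, $T^{2/3}$ is the classical rate for posted pricing [12] and for first price bidding with win/lose feedback [5]. Searching for the jumps of an unknown monotone curve is studied in [10, 3], where the cost of an action is fixed and known. Here the cost is the decrease of an unknown, discontinuous value-to-go function, and it moves with the budget. Single-episode works on procurement and budgeted bidding [4, 15] discretize the bids in advance. In the episodic model, this can lose an item in every episode (Appendix A). In nonparametric pricing with adversarial inventory and one price per period, the rate remains $T^{2/3}$ [16]. Exponents between $2/3$ and $3/4$ appear in bounds for bilateral trade [7, 8], where actions are two-dimensional.

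Our proofs use several existing ideas. Dynamic programming over sampled contexts follows [11]. The optimistic model weights and the decoupling step adapt Feel-Good Thompson sampling [17, 1]. The lower bound combines an equal-revenue base instance [12] with the change of measure of [2]. Its layout is inspired by the logarithmic method [6] and by butterfly graphs in data structures [14].

**Notation.** We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min\{a,b\}$, $a^+=\max\{a,0\}$ and $\iota=\log_2(4HLT)$. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $\iota$.

## 2 Problem Formulation

### 2.1 Model

**Parameters.** The bids are $\mathcal A=\{0,\dots,L\}$. At step $h\in[H]$, bid $a$ converts with probability $F_h(a)$, where $F_h$ is non-decreasing and $F_h(0)=0$. Under context $\theta\in[0,1]$, a conversion consumes $a$ units and earns $r(\theta,a)=\theta-\kappa a$, where $\kappa\in[0,1/L]$. With $b$ units left, the feasible bids are
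$$\mathcal A(b,\theta)=\{a\in\mathcal A: a\le b,\ r(\theta,a)\ge0\}.$$
For $\kappa>0$, this is the auction on distinct items in [11], after normalization. For $\kappa=0$ and $\theta=1$, it is procurement with unit rewards.

**Dynamics.** Episode $t$ starts with an observed budget $b_{1,t}=B_t\in[LH]$. At step $h$, the DM sees an independent context $\theta_{h,t}\sim\Lambda_h$, bids $A_{h,t}\in\mathcal A(b_{h,t},\theta_{h,t})$, and observes $Y_{h,t}\sim\mathrm{Bern}(F_h(A_{h,t}))$. The reward is $R_{h,t}=r(\theta_{h,t},A_{h,t})Y_{h,t}$, and $b_{h+1,t}=b_{h,t}-A_{h,t}Y_{h,t}$. Unused budget does not carry over.

**Knowledge on Model.** The DM knows $H,L,T,\kappa$, but neither $F_h$ nor $\Lambda_h$. The budgets are either arbitrary, or drawn independently from a common unknown distribution. The latter case includes constant budgets.

**Objective.** Let $\mathsf{opt}_t$ be the largest expected reward attainable from budget $B_t$ when the model is known. We bound the expectation of
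$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big[\mathsf{opt}_t-\sum_{h=1}^HR_{h,t}\Big].$$

### 2.2 Bellman Equations

Both of our algorithms call a planner $\mathsf{DP}(G,\beta,S)$. For each $h$, it takes a conversion model $G_h:\mathcal A\to[0,1]$ with $G_h(0)=0$, a bonus $\beta_h\ge0$, and a set $S_h\ni0$ of allowed bids. Let $\hat\Lambda_{h,t}$ be the empirical distribution of the step-$h$ contexts before episode $t$, chosen arbitrarily for $t=1$. Starting from $\hat U_{H+1}=0$, the planner computes
$$
\begin{aligned}
s_h(b,\theta,a)&=r(\theta,a)-\hat U_{h+1}(b)+\hat U_{h+1}(b-a),\\
\psi_h(b,\theta)&=\max_{a\in S_h\cap\mathcal A(b,\theta)}\{\beta_h(a)+G_h(a)s_h(b,\theta,a)\},\\
\hat U_h(b)&=\hat U_{h+1}(b)+\mathbb E_{\theta\sim\hat\Lambda_{h,t}}\psi_h(b,\theta).
\end{aligned}
$$
It recommends the smallest maximizer. With the true $F_h$ and $\Lambda_h$, no bonus, and all bids allowed, these are the Bellman equations for $\mathsf{opt}_t$.

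## 3 Online Algorithms

### 3.1 Algorithm Design

We omit the indices $h,t$ when they are clear. Let $p=\lceil\log_2(L+1)\rceil$, so that $p+1\le\iota$. Pad the bids to $\{0,\dots,2^p-1\}$ with infeasible bids, on which $F=F(L)$. *Dyadic intervals* are obtained from this set by repeated halving. For a singleton, the right half is the singleton itself and the left half is empty.

**Confidence bounds.** Suppose bid $a\ge1$ has been submitted $n$ times at step $h$ before episode $t$. For each $m\le n$, take the interval of radius $\sqrt{\iota/m}$ around the mean of its first $m$ outcomes. Let $\mathrm{LCB}(a)$ be the largest lower endpoint and $\mathrm{UCB}(a)$ the smallest upper endpoint among these intervals and $[0,1]$. Let $w(a)=1\wedge2\sqrt{\iota/n}$. At $a=0$, all three quantities are zero. The monotone envelopes are
$$\underline F(a)=\max_{y\le a}\mathrm{LCB}(y),\qquad \overline F(a)=\min_{y\ge a}\mathrm{UCB}(y).$$

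**I.i.d. budgets.** The first algorithm maintains a small set of allowed bids and refines it by parallel binary searches. Let $\Gamma=1+64\iota^2$, and let $m(I)$ be the smallest element of the right half of $I$.

> **Algorithm 1: Sweep-DP**
>
> Start with $S_h=\{0\}$. For each *pass* $i=1,2,\dots$ and each $\Delta=2^{-1},\dots,2^{-i}$, run the following *sweep*, stopping after episode $T$.
>
> For each $h$, make $\{0,\dots,2^p-1\}$ the only active interval. Repeat the following *round* $p+1$ times.
>
> 1. For each $h$ and active $I$, add $m(I)$ to $S_h$.
> 2. For $8^i$ episodes, follow $\mathsf{DP}(\underline F_t,\Gamma w_t,S)$, recomputed in every episode.
> 3. For each $h$, replace each active $I$ according to the first case that applies:
>    - (a) If $\underline F(\max I)-\underline F(\min I)>\Delta$ at the start or the end of the round, keep both halves.
>    - (b) If now $w(m(I))\le\Delta$, keep the right half.
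>    - (c) Otherwise, keep the left half and call the right half *abandoned*.

**Arbitrary budgets.** The second algorithm samples a conversion model, obtains a recommended bid, and submits a possibly smaller one. Set
$$K=\lceil T^{1/7}\rceil,\qquad\epsilon=K^{-2},\qquad\gamma=K^3.$$
Let $\mathcal M$ consist of all $H$-tuples of non-decreasing functions $\mathcal A\to\{0,\epsilon,2\epsilon,\dots,1\}$ that vanish at $0$.

For each $(h,t)$, call a bid $a$ *open* if $\overline F(a)-\underline F(a)>3\epsilon$. For open $a$, let $z(a)$ be the smallest open bid with $\lfloor K\underline F(z(a))\rfloor=\lfloor K\underline F(a)\rfloor$. An open bid is *near* if $\underline F(a)\le\underline F(z(a))+2\epsilon$, and *far* otherwise. Define
$$
c(a)=\begin{cases}\underline F(z(a))+4\epsilon&a\text{ near},\\ \underline F(z(a))+2\epsilon+1/K&a\text{ far},\\ 1&a\text{ not open},\end{cases}
\qquad \phi^G(a)=(G_h(a)-c(a))^+.
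$$
Let $C(x,a)$ consist of the endpoints $y$ of dyadic intervals containing $x$ that satisfy $y\le a$ and $\mathrm{UCB}(y)\ge\underline F(x)-\epsilon$. The *candidates* for $a$ are $a$ itself, the elements of $C(a,a)$, and, if $a$ is far, the elements of $C(z(a),a)$. There are at most $4\iota$ candidates.

> **Algorithm 2: Shade-DP**
>
> Let $\nu_1$ be uniform on $\mathcal M$. In episode $t$:
>
> 1. For $G\in\mathcal M$, let $v_t(G)$ be the value $\hat U_1(B_t)$ of $\mathsf{DP}(G\wedge\overline F_t,0,\mathcal A)$.
> 2. Sample $G_t\sim\nu_t$, and set a virtual budget equal to $B_t$.
> 3. At step $h$, let $a_{h,t}$ be the recommendation for $G_t$ at the virtual budget and context $\theta_{h,t}$. Submit a uniformly random candidate $A_{h,t}$ for $a_{h,t}$. Decrease the virtual budget by $a_{h,t}Y_{h,t}$.
> 4. Let $\Pi_t(G)=\sum_h\phi^G_{h,t}(a_{h,t})^2$ and $\ell_t(G)=H-v_t(G)+\gamma\Pi_t(G)$. Update $\nu_{t+1}\propto\nu_t\exp(-\ell_t/(2\gamma H))$.

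Since $A_{h,t}\le a_{h,t}$, the submitted bids are feasible and $R_{h,t}\ge r(\theta_{h,t},a_{h,t})Y_{h,t}$.

### 3.2 Main Results

**Theorem 3.1.** *With i.i.d. budgets, Sweep-DP satisfies $\mathbb E\,\mathrm{Reg}(T)=O(H^2\iota^{7/2}T^{2/3})$.*

**Theorem 3.2.** *For every budget sequence, Shade-DP satisfies $\mathbb E\,\mathrm{Reg}(T)=O(H^2\iota^3T^{5/7})$.*

**Theorem 3.3.** *For each even $H$, there are $c_H,C_H>0$ such that the following hold for all $L,T\ge C_H$ and $\kappa\in[0,1/L]$, with every context equal to $1$.*

*(i) There is a budget sequence, depending only on $H,L,T$, such that every algorithm satisfies*
$$\mathbb E\,\mathrm{Reg}(T)\ge c_H\min\Big\{\sqrt{LT},\ T^{\frac{5H-2}{7H-2}}\Big\}$$
*for some $F_1,\dots,F_H$.*

*(ii) For $H=2$, the bound $c_2\min\{\sqrt{LT},T^{2/3}\}$ holds with a constant budget.*

The lower bounds extend to longer episodes by appending steps with $F_h=0$. Together with the elementary $\tilde O(H\sqrt{LT})$ bound in Appendix A, the theorems give the following rates for fixed even $H$, up to logarithmic factors.

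| Budgets | Lower bound | Upper bound |
|---|---|---|
| Constant or i.i.d. | $\sqrt{LT}\wedge T^{2/3}$ | $\sqrt{LT}\wedge T^{2/3}$ |
| Arbitrary | $\sqrt{LT}\wedge T^{\frac57-\frac4{49H-14}}$ | $\sqrt{LT}\wedge T^{5/7}$ |

At $H=4$, the lower exponent is $9/13>2/3$. Drawing budgets i.i.d. from the hard sequence restores the exponent $2/3$, so the extra regret is due to their order.

Our results have three limitations. For fixed $H$, a gap of order $1/H$ remains between the exponents in the second row. We do not optimize the factors depending on $H$. Finally, Sweep-DP runs in time polynomial in $H,L,T$, whereas Shade-DP maintains exponentially many weights.

### 3.3 A High Level View on the Proofs

The complete proofs are in Appendix B.

**Theorem 3.1.** With i.i.d. budgets, the optimal policy's bids have the same distribution in every episode. If a midpoint is rarely submitted despite its inflated bonus, then the optimal policy rarely bids in the corresponding right half. That half can be abandoned. Under arbitrary budgets this inference fails, since a bid that is useless now may be essential later.

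**Theorem 3.2.** Divide the range of $F$ into $K$ blocks, each with $K$ levels of height $\epsilon$. Locating all levels takes $\tilde O(\epsilon^{-3})=\tilde O(K^6)$ tests. A far recommendation permits a useful test by underbidding, at cost about $1/K$. Near recommendations occupy only $O(K)$ levels at any time, and model sampling handles them at cost $\tilde O(\sqrt{KT\log|\mathcal M|})$. Ignoring $H$, the total is $\tilde O(T/K^2+K^5+\sqrt{K^3T})$, which balances at $K=T^{1/7}$.

**Theorem 3.3.** Each phase of the hard sequence poses a new search for one slightly better final bid. Monotonicity is an obstacle, since a good bid from an earlier phase is still good later. We neutralize it by making the route to that bid slightly worse. Odd steps rewrite the digits of the remaining budget one at a time, turning the name of the phase into a final bid. Even steps penalize the routes that lead to earlier good bids. These penalties would reveal future good bids, but inspecting them early wastes a large amount of budget.

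## A Supplemental Discussions

**Some dependence on $L$ is necessary.** The following is a variant of the needle-in-a-haystack argument in [9]. Let $L\ge10$, $H=2$, $\theta=1$, and $B_t=B=\lfloor L/2\rfloor$. Draw $x$ uniformly from $[B-1]$, and set
$$F_1(a)=\mathbf 1(a\ge x),\qquad F_2(a)=\mathbf 1(a\ge B-x).$$
The optimum is $2-\kappa B\ge3/2$, and an episode earns at most $1$ unless its first bid is exactly $x$.

Over all feedback sequences, a deterministic algorithm uses at most $4^n/3$ different first bids in its first $n$ episodes. For $n=T\wedge\lfloor\log_4(B-1)\rfloor$, it therefore misses $x$ throughout those episodes with probability at least $2/3$. Its expected regret is at least $n/3$. Averaging covers randomized algorithms. Hence no $o(T)$ bound holds uniformly in $L$.

**Coarse bid grids.** Consider following $\mathsf{DP}(\mathrm{UCB}_t,0,\mathcal A)$, with the conventions of Appendix B.1. For every feasible bid, $\psi\ge(\mathrm{UCB}\cdot s)^+\ge Fs$. For the recommended bid, $\psi-Fs\le w$. Applying Lemma B.1 to an optimal policy and to the algorithm, and then using (2), gives expected regret $O(H\sqrt{\iota LT})$ for every budget sequence.

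## B Proofs

### B.1 Preliminaries

For the analysis, clip each empirical mean of $m$ outcomes to within $\sqrt{\iota/m}$ of its true mean. By Hoeffding's inequality, clipping changes the run with probability at most $2HLTe^{-2\iota}\le1/T$. It thus changes the expected regret by at most $H$. In the clipped run, we have with certainty
$$F-w\le\mathrm{LCB}\le\underline F\le F\le\overline F\le\mathrm{UCB}\le F+w.\tag{1}$$
Moreover, $\underline F_t$ is non-decreasing in $t$, and $w_t$ is non-increasing in $t$. A bid submitted $n$ times accumulates width at most $5\sqrt{\iota n}$. If at most $M$ distinct nonzero bids are used at step $h$, then
$$\sum_tw_{h,t}(A_{h,t})\le5\sqrt{\iota MT}.\tag{2}$$

Let $e_t=\sum_h\sup_x|\hat\Lambda_{h,t}([0,x])-\Lambda_h([0,x])|$. By the Dvoretzky–Kiefer–Wolfowitz inequality [13], each summand exceeds $u$ with probability at most $2e^{-2(t-1)u^2}$. Therefore $\sum_t\mathbb Ee_t=O(H\sqrt T)$.

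**Lemma B.1.** *Fix the planner's inputs in episode $t$, with $0\le\beta\le\bar\beta$. On feasible bids, $s_h$ is non-increasing in $a$ and lies in $[-H(1+\bar\beta),1]$. If $\beta=0$, then $s_h\ge0$ at the recommended bid.*

*Consider any non-anticipating process with fresh contexts $\theta_h\sim\Lambda_h$, bids $a_h\in\mathcal A(b_h,\theta_h)$, binary outcomes $Y_h$ of conditional mean $f_h$, and budgets $b_{h+1}=b_h-a_hY_h$. Then*
$$\Big|\hat U_1(b_1)-\mathbb E\sum_hr(\theta_h,a_h)Y_h-\mathbb E\sum_h\big[\psi_h(b_h,\theta_h)-f_hs_h(b_h,\theta_h,a_h)\big]\Big|\le(1+\bar\beta)e_t.$$

*Proof.* The quantity $\hat U_{h+1}(b)+\psi_h(b,\theta)$ is the maximum of
$$\beta_h(a)+G_h(a)[r(\theta,a)+\hat U_{h+1}(b-a)]+(1-G_h(a))\hat U_{h+1}(b)$$
over a set that grows with $b$. By induction, each $\hat U_h$ is non-decreasing. Thus $s_h$ is non-increasing in $a$ and at most $1$. It follows that $0\le\psi_h\le1+\bar\beta$, which gives the lower bound on $s_h$. When $\beta=0$, a nonzero recommendation has $G_hs_h>0$, while the zero bid has $s_h=\theta\ge0$.

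Next,
$$\mathbb E[\hat U_h(b_h)-\hat U_{h+1}(b_{h+1})-r(\theta_h,a_h)Y_h]=\mathbb E\big[\mathbb E_{\theta\sim\hat\Lambda_{h,t}}\psi_h(b_h,\theta)-f_hs_h\big].$$
The function $\psi_h(b,\cdot)$ is non-decreasing, so its superlevel sets are rays. Replacing $\hat\Lambda_{h,t}$ by $\Lambda_h$ therefore costs at most $1+\bar\beta$ times the $h$-th summand of $e_t$. Since $\theta_h$ is independent of $b_h$, summing over $h$ proves the claim. ∎

### B.2 Proof of Theorem 3.1

Let $\mathbb E_t$ condition on the episodes before $t$, but not on $B_t$. Define
$$\mathrm{reg}_t=\mathbb E_t\Big[\mathsf{opt}_t-\sum_hR_{h,t}\Big]\ge0,\qquad X_t=3H\Gamma\,\mathbb E_t\sum_hw_{h,t}(A_{h,t})+4\Gamma e_t.$$

**The allowed sets are small.** Let $i^*$ be the last pass started. Then $8^{i^*-1}\le T$ and $i^*\le\iota$. Active intervals are disjoint and $\underline F$ is monotone, so case (a) applies to at most $2/\Delta$ intervals per round and step. Hence at most $1+2p/\Delta$ intervals are active for each step. Summing over rounds gives $|S_h|=O(\iota^22^{i^*})=O(\iota^2T^{1/3})$. By (2),
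$$\mathbb E\sum_tX_t=O(H^2\iota^{7/2}T^{2/3}).\tag{3}$$

**Comparison with the optimal policy.** Let $q_h$ be the law of the step-$h$ bid of a fixed optimal policy, with its budget drawn from the budget distribution. This law does not depend on $t$. Take any maps $u_h$ with $u_h(a)\in S_h$ and $u_h(a)\le a$. For every feasible $a$, the monotonicity of $s$ and the bound $s\le1$ give
$$\psi-F(a)s(a)\ge\Gamma w(u(a))-F(a)+\underline F(u(a)).$$
For the algorithm's own bid,
$$\psi-F(a)s(a)=\Gamma w(a)-(F(a)-\underline F(a))s(a)\le3H\Gamma w(a).$$
Apply Lemma B.1 to both policies, average over $B_t$, and subtract:
$$\mathrm{reg}_t+\sum_h\mathbb E_{a\sim q_h}\big[\Gamma w_{h,t}(u_h(a))-F_h(a)+\underline F_{h,t}(u_h(a))\big]\le X_t.\tag{4}$$
This holds for all such maps simultaneously, so they may be chosen in hindsight.

Let $\mathcal D_i=\sum_h\mathbb E_{q_h}[F_h-\underline F_h]$, evaluated at the start of pass $i$. First let $u_h$ round down to $S_h$. Only bids in $S_h$ have been submitted, so $\underline F(u(a))=\underline F(a)$. For $t$ in pass $i$, (4) gives
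$$\mathrm{reg}_t\le X_t+\mathcal D_i.\tag{5}$$

Now fix a round of a completed pass $i$. Modify $u_h$ by sending each bid abandoned in that round to its midpoint $m(I)$. Throughout the round, $w(m(I))>\Delta$. Since case (a) failed, $\underline F_t(m(I))\ge\underline F_{\rm start}(a)-\Delta$ for $a\in I$, where $\underline F_{\rm start}$ is the envelope at the start of the round. For each episode $t$ of the round, (4) therefore gives
$$(\Gamma-1)\Delta\sum_hq_h(\text{bids abandoned in this round})\le X_t+\mathcal D_i.\tag{6}$$

**Contraction.** A bid $a$ dropped in case (b) satisfies
$$F(a)\le F(m(I))\le\underline F(m(I))+\Delta\le\underline F(a)+2\Delta.$$
The same holds for a singleton in case (b). Thus, at the end of a sweep, every bid not abandoned in that sweep has $F-\underline F\le2\Delta$.

Every $y\in[0,1]$ satisfies $y\le2^{1-i}+\sum_\Delta2\Delta\,\mathbf 1(y>2\Delta)$, where the sum is over the scales of pass $i$. Let $\bar X_i$ be the average of $X_t$ over that pass. Averaging (6) within each round and summing over the $i(p+1)\le\iota^2$ rounds gives
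$$\mathcal D_{i+1}\le2^{1-i}H+\tfrac1{32}(\bar X_i+\mathcal D_i).$$
The pass lengths $T_i=i(p+1)8^i$ satisfy $T_{i+1}\le16T_i$. Hence, for $i<i^*$,
$$T_{i+1}\mathcal D_{i+1}\le32H\iota^24^i+\tfrac12T_i\bar X_i+\tfrac12T_i\mathcal D_i.$$
Since $T_1\mathcal D_1\le8\iota H$, summing yields
$$\sum_{i\le i^*}T_i\mathcal D_i\le\sum_tX_t+O(H\iota^2T^{2/3}).$$
Combining this with (3) and (5) proves the theorem. ∎

### B.3 Proof of Theorem 3.2

At step $(h,t)$, write $a$ for the recommendation and $A$ for the submitted bid. By (1), $a\in C(a,a)$. Let $x=a$ if $A\in C(a,a)$, and $x=z(a)$ otherwise. Then $A\in C(x,a)$.

**Lemma B.2.** *Fix $h$ and $\Delta\in[\epsilon,1]$. Each of the events*
$$\text{(i) }F(a)-\underline F(a)>2\Delta,\qquad\text{(ii) }\underline F(x)-F(A)>2\Delta$$
*occurs in $O(\iota^3\Delta^{-3})$ episodes in expectation. The expected number of far recommendations is $O(\iota^3\epsilon^{-3})$.*

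*Proof.* Call a dyadic interval *steep* if $F$ increases across it by more than $\Delta$. There are at most $p/\Delta$ steep intervals. Let $\mathcal N$ consist of $0$, $2^p-1$, and the endpoints of the halves of steep intervals. Call a bid $y\in\mathcal N$ *useful* while $w(y)>\Delta$.

The set $\mathcal N$ is deterministic, so useful bids are submitted $O(\iota^2\Delta^{-3})$ times in total. A given candidate is submitted with probability at least $1/(4\iota)$. Hence a useful candidate exists in $O(\iota^3\Delta^{-3})$ episodes in expectation. It suffices to exhibit one in each case.

For a bid $y$, let $[y^-,y^+]$ be the largest non-steep dyadic interval containing it. Both endpoints lie in $\mathcal N$.

In case (i), $F(a^-)\ge F(a)-\Delta>\underline F(a)+\Delta$. By (1), $a^-$ is a candidate and $w(a^-)>\Delta$.

In case (ii), $F(A)<F(x)-2\Delta$. Thus $A$ is the left endpoint of a steep interval containing $x$. Also $w(A)\ge\mathrm{UCB}(A)-F(A)>2\Delta-\epsilon\ge\Delta$, so $A$ is useful.

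Finally, let $a$ be far, put $z=z(a)$, and take $\Delta=\epsilon$. The bid $z^-$ is a candidate because $F(z^-)\ge F(z)-\epsilon$. If it is not useful, then
$$F(z^+)\le F(z^-)+\epsilon\le\underline F(z)+2\epsilon<\underline F(a)\le F(a).$$
Hence $z^+<a$, and $z^+$ is a candidate. It must be useful. Otherwise $\overline F(z)\le F(z^+)+\epsilon\le\underline F(z)+3\epsilon$, contradicting that $z$ is open. ∎

We write $\nu_t(f)=\mathbb E_{G\sim\nu_t}f(G)$.

**Lemma B.3.** *For each $t$,*
$$\mathbb E\sum_h\phi^{G_t}_{h,t}(a_{h,t})\le\frac\gamma2\,\mathbb E\,\nu_t(\Pi_t)+O(HK\iota/\gamma).$$

*Proof.* Condition on the past and $B_t$, and fix $h$. Let $q$ be the marginal law of $a_{h,t}$, and put
$$\bar q(a)=q\{a'\ge a:c(a')=c(a)\}.$$
Each $\phi^G$ is non-decreasing on each level set of $c$. Therefore $\bar q(a)\phi^G(a)^2\le\mathbb E_{a'\sim q}\phi^G(a')^2$. By the AM–GM inequality and $\phi^G\le1$,
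$$\phi^G(a)\le\frac\gamma2\,\mathbb E_{a'\sim q}\phi^G(a')^2+\Big(1\wedge\frac1{2\gamma\bar q(a)}\Big).$$
The function $c$ has at most $2K+3$ level sets, so $q\{\bar q\le u\}\le(2K+3)u$. The last term thus has expectation at most
$$\int_0^1\Big(1\wedge\frac{2K+3}{2\gamma v}\Big)dv=O(K\iota/\gamma).$$
Substitute $(G,a)=(G_t,a_{h,t})$, take expectations, and sum over $h$. ∎

**Exponential weights.** Let $G^*=\epsilon\lfloor F/\epsilon\rfloor\in\mathcal M$ and $\eta=1/(2\gamma H)$. Each function in a tuple of $\mathcal M$ is specified by $K^2$ thresholds, so $\ln|\mathcal M|\le HK^2\iota$. Since $\ell_t\ge0$,
$$\ln\nu_t(e^{-\eta\ell_t})\le-\eta\nu_t(\ell_t)+\tfrac12\eta^2\nu_t(\ell_t^2).$$
The left sides sum to at least $-\eta\sum_t\ell_t(G^*)-\ln|\mathcal M|$. Also, $v_t,\Pi_t\in[0,H]$ implies $\eta\ell_t^2/2\le H/(2\gamma)+\gamma\Pi_t/2$. Consequently,
$$\sum_t\Big[v_t(G^*)-\nu_t(v_t)+\frac\gamma2\nu_t(\Pi_t)\Big]\le\gamma\sum_t\Pi_t(G^*)+2\gamma H^2K^2\iota+\frac{HT}{2\gamma}.\tag{7}$$

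For every open $a$,
$$\underline F(a)+2\epsilon\le c(a)\le\underline F(a)+4\epsilon+\mathbf 1(a\text{ far})/K.\tag{8}$$
For other bids, $\phi^G(a)=0$. Hence, for every $a$,
$$\phi^{G^*}(a)^2\le\int_\epsilon^18\Delta\,\mathbf 1\big(F(a)-\underline F(a)>2\Delta\big)\,d\Delta.$$
Lemma B.2 gives $\mathbb E\sum_t\Pi_t(G^*)=O(H\iota^3/\epsilon)$. As $T\le K^7$, the right side of (7) has expectation $O(H^2\iota^3K^5)$.

**Regret decomposition.** We have $G^*\wedge\overline F=G^*$. For this model, $\psi-Fs\ge-(F-G^*)s\ge-\epsilon$ at every feasible bid. Lemma B.1, applied to an optimal policy, gives
$$\mathsf{opt}_t\le v_t(G^*)+H\epsilon+e_t.$$
Now apply Lemma B.1 to the virtual budget process, with $f_h=F_h(A_{h,t})$. Since $s_h\in[0,1]$ at recommended bids,
$$\mathbb E\Big[\nu_t(v_t)-\sum_hR_{h,t}\Big]\le\mathbb Ee_t+\mathbb E\sum_h\big[(G_t\wedge\overline F)(a)-F(A)\big]^+.$$
Use (8) for open bids, and $\overline F\le\underline F+3\epsilon$ for the others. Since $\underline F(a)\le\underline F(x)+\mathbf 1(a\text{ far})/K$, each summand is at most
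$$\phi^{G_t}(a)+6\epsilon+\frac2K\mathbf 1(a\text{ far})+2\int_\epsilon^1\mathbf 1\big(\underline F(x)-F(A)>2\Delta\big)\,d\Delta.$$
By Lemma B.2, the last three terms contribute $O(H\iota^3K^5)$ in expectation over all steps. Lemma B.3 bounds the first term. Altogether, $\mathbb E\,\mathrm{Reg}(T)$ is at most the expectation of the left side of (7), plus $O(H\iota^3K^5)$. Since $K\le2T^{1/7}$, the theorem follows. ∎

### B.4 Proof of Theorem 3.3

The notation in this subsection is local, and intervals denote sets of integers. Let $H=2d$, and let $g,D$ be positive integers chosen below.

**Encoding amounts of money.** Identify a *string* $x\in[0,6g)^d$ with the integer $\sum_\ell x_\ell(6g)^{\ell-1}$. The *starts* and the *leaves* are
$$\mathcal X=\{5g\}\times[5g,6g)^{d-1},\qquad\mathcal Z=[g,5g)^d.$$
Set
$$N=|\mathcal Z|=(4g)^d,\qquad Q=H+g^{d-1},\qquad n=2D(6g)^d,\qquad J=Dg^{d-1}.$$
Each amount $a<nQ$ has a unique representation
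$$a=Q(2Dx+j)+\tau,\qquad0\le j<2D,\quad0\le\tau<Q.$$
We call $x,j,\tau$ its *string*, *group* and *offset*, and $k(a)=\lfloor a/Q\rfloor$ its *level*. Let $\alpha=4^{-H-1}$. We will ensure that
$$8nQ\le L,\qquad J\le T,\qquad N\ge2/\alpha,\tag{9}$$
and we set
$$\epsilon=\min\Big\{\frac1{32dn},\ \frac\alpha9\sqrt{\frac{NJ}T}\Big\}.$$

**The budgets.** Assign the offsets $\tau(x)=H,H+1,\dots,Q-1$ to the starts in increasing order. There are $J$ *phases* $i=(j,x)\in[D,2D)\times\mathcal X$, ordered first by $j$ and then by $x$. Phase $(j,x)$ has $P=\lfloor T/J\rfloor$ episodes, each with budget $Q(2Dx+j)+\tau(x)$. Any remaining episodes repeat the last budget. We ignore them, as their expected regret is nonnegative.

**The random instance.** For starts $x'<x$, let $\ell(x',x)+1$ be the highest position at which they differ. Thus $\ell(x',x)\in[d-1]$. For a leaf $z$, write
$$[z|x]_\ell=(z_1,\dots,z_\ell,x_{\ell+1},\dots,x_d).$$
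A pair $(i,z)$, with $i=(j,x')$, *marks* the following bids of group $j$:

- at step $H$, those with string $z$ and offset at least $\tau(x')$;
- at step $2\ell<H$, those with string $[z|x]_\ell$ for some start $x>x'$ with $\ell(x',x)=\ell$.

A bid at step $2\ell<H$ determines $j$, the first $\ell$ digits of $z$, and the digits of $x'$ above position $\ell+1$. It is therefore marked by at most $g^\ell(4g)^{d-\ell}$ pairs. A final bid is marked by at most $g^{d-1}$ pairs. In both cases,
$$\text{a bid at step }2\ell\text{ is marked by at most }4^{-\ell}N\text{ pairs.}\tag{10}$$

Independently for each phase, let $Z_i=\emptyset$ with probability $1/2$, and let $Z_i$ be a uniform leaf otherwise. If some pair $(i,Z_i)$ marks bid $a$ at step $h$, set $\xi_h(a)=\epsilon$ for $h=H$, and $\xi_h(a)=-\epsilon$ for $h<H$. Set $\xi_h(a)=0$ in all other cases.

Let $\sigma_h$ be $4\epsilon$ times the number of even steps in $[h,H]$. For $h=2\ell-1$, let $\mu_h(a)$ be the largest element of $\{0,1,\dots,5g\}\cdot2D(6g)^{\ell-1}$ that is at most $k(a)$. For $1\le a<nQ$, define
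$$
F_h(a)=\begin{cases}\dfrac{1/4}{1-\kappa a-\sigma_{h+1}\mu_h(a)}&h\text{ odd},\\[3mm]\dfrac{1/4+4\epsilon k(a)+\xi_h(a)}{1-\kappa a-\sigma_{h+1}k(a)}&h\text{ even}.\end{cases}
$$
Larger bids are never affordable, and we set $F_h=1$ on them. The numerators are non-decreasing in $a$ and lie between $1/4$ and $3/8$. The denominators are non-increasing and lie between $3/4$ and $1$. Thus $F_h$ is non-decreasing, and $1/4\le F_h(a)\le1/2$ for $1\le a<nQ$.

**Rewards and waste.** Put $W_h(b)=(H+1-h)/4+\sigma_hk(b)$, and define
$$\delta_h(b,a)=F_h(a)\big[1-\kappa a+W_{h+1}(b-a)-W_{h+1}(b)\big]+W_{h+1}(b)-W_h(b).$$
By telescoping, any policy with budget $B$ has expected reward $W_1(B)+\mathbb E\sum_h\delta_h$. Define the *waste* of a bid, whether or not it wins, by
$$\omega_h=\begin{cases}k(b)-k(b-a)-\mu_h(a)&h\text{ odd},\\ k(b)-k(a)&h\text{ even}.\end{cases}$$
We have $k(b)-k(b-a)\ge k(a)$, so waste is a nonnegative integer.

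For $a\ge1$, substitution gives $\delta_h=-F_h(a)\sigma_{h+1}\omega_h$ at odd steps. At even steps it gives $\delta_h\le\xi_h(a)-4\epsilon\omega_h$, with equality if $\omega_h=0$. For $a=0$, we have $\delta_h=-1/4-4\epsilon\omega_h$. Consequently,
$$\delta_h\le\xi_h(a)-\epsilon\omega_h,\quad\text{with equality if }a\ge1\text{ and }\omega_h=0.\tag{11}$$
Let $\omega=\sum_h\omega_h$. Call an episode *wasteful* if $\omega\ge D$.

**Lemma B.4.** *Consider a non-wasteful episode of phase $i=(j,x)$.*

*(a) No bid is marked by a pair from a later phase. Only the final bid can be marked by a pair from phase $i$.*

*(b) If $\omega=0$ and a pair from an earlier phase marks the final bid, then that pair also marks an earlier bid of the episode.*

*Proof.* After a win at an even step, the budget has level at most $\omega<D$. All later bids then have group below $D$ and are unmarked.

So consider step $2\ell$ with no earlier win at an even step. By the definition of waste, the bid has level
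$$2Dy+j-\omega',\qquad y=x-\sum_{u\le\ell}m_u(6g)^{u-1},\qquad0\le m_u\le5g.$$
Here $\omega'<D$ is the total waste of this bid and of the earlier winning bids. Since $x_u\ge5g$ and $j\ge D$, no borrowing occurs. The bid has group $j-\omega'$ and string $y$, and $y$ agrees with $x$ above position $\ell$.

If $\omega'>0$, only earlier phases can mark the bid. Suppose $\omega'=0$ and a pair from phase $(j,x')$ marks it.

- If $\ell<d$, the mark comes from a start $x''>x'$ with $\ell(x',x'')=\ell$ that agrees with $x$ above position $\ell$. Hence $x'<x$.
- If $\ell=d$, every earlier winning bid had $k(b)-k(b-a)=k(a)$, so the budget's offset never increased. The final bid has the same level as the budget, so its offset is at most $\tau(x)$. Hence $x'\le x$.

This proves (a). In (b), the pair must be $((j,x'),z)$ with $x'<x$, and no even step before $H$ was won. Digit $u$ changes only at step $2u-1$. The bid at step $2\ell$ therefore has group $j$ and string $[z|x]_\ell$. The pair marks this bid for $\ell=\ell(x',x)$. ∎

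Call an episode of phase $i$ a *hit* if its final bid has string $Z_i$. Every episode satisfies
$$\sum_h\delta_h\le\epsilon\,\mathbf 1(\text{hit})-\epsilon(D-1)\mathbf 1(\text{wasteful}).\tag{12}$$
For $\omega\ge1$, this follows from $\sum_h\delta_h\le\epsilon(1-\omega)$. For $\omega=0$, Lemma B.4 shows that a positive $\xi_H$ either comes from a hit or is cancelled by an earlier negative $\xi_h$.

**Lemma B.5.** *Averaged over the instance, $\mathbb E\,\mathsf{opt}_t\ge W_1(B_t)+\alpha\epsilon$.*

*Proof.* Fix a phase $i=(j,x)$ and a leaf $z$. Say that play is *on course* if all earlier odd steps were won and all earlier even steps were lost. Consider the following policy.

- At step $2\ell-1$, bid $2DQ(x_\ell-z_\ell)(6g)^{\ell-1}$ if on course, and bid $1$ otherwise.
- At step $2\ell<H$, bid $\max\{Qk(b),1\}$.
- At step $H$, bid $b$.

The initial offset is at least $H$, so all these bids are feasible, positive, and have zero waste. By (11), the policy earns $W_1(B_t)+\mathbb E\sum_h\xi_h$.

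Off course, the bid at step $2\ell$ has level zero, or has a digit at least $5g$ among its first $\ell$ digits. Such a bid is unmarked. By the same reasoning, bidding $1$ at every odd step shows that $\mathsf{opt}_t\ge W_1(B_t)$ in every instance.

On course, the bid at step $2\ell$ has group $j$ and string $[z|x]_\ell$. For $\ell<d$, only earlier phases can mark these bids, by Lemma B.4(a). By (10), one of them has $\xi\ne0$ with probability at most $\sum_\ell4^{-\ell}/2\le1/6$, and this event is independent of $Z_i$.

Thus, with probability at least $1/4$, $Z_i$ is a leaf whose route carries no penalty. The policy for $z=Z_i$ then reaches step $H$ on course with probability at least $4^{-H}$. In that case its final bid has offset $\tau(x)$, and $\xi_H=\epsilon$. ∎

Let $\mathcal W$ be the expected number of wasteful episodes. From (12) and Lemma B.5, the regret averaged over instances satisfies
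$$\mathbb E\,\mathrm{Reg}(T)\ge\epsilon\big[\alpha JP-\mathbb E\,\#\text{hits}+(D-1)\mathcal W\big].\tag{13}$$

**Bounding the hits.** Let $\mathbb P_{i,z}$ be the joint law of $(Z_{i'})_{i'\ne i}$ and the history through phase $i$, given $Z_i=z$. Let $M_{i,z}$ count the bids in this history that are marked by $(i,z)$.

Changing $Z_i$ from $\emptyset$ to $z$ changes conversion probabilities only at those bids, and by at most $4\epsilon/3$. The divergence between Bernoulli distributions of means $u,v$ is at most $(u-v)^2/(v(1-v))$. By the chain rule and $\Pr(Z_i=\emptyset)=1/2$,
$$\mathrm{KL}(\mathbb P_{i,\emptyset}\,\|\,\mathbb P_{i,z})\le10\epsilon^2\,\mathbb E_{i,\emptyset}M_{i,z}\le20\epsilon^2\,\mathbb EM_{i,z}.$$

Let $f_i(z)$ be the fraction of episodes in phase $i$ whose final bid has string $z$. Then $\sum_zf_i(z)\le1$, and
$$\mathbb E\,\#\text{hits}=\frac P{2N}\sum_{i,z}\mathbb E_{i,z}f_i(z).$$
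Put $M=\sum_{i,z}\mathbb EM_{i,z}$. Pinsker's and Jensen's inequalities give
$$\mathbb E\,\#\text{hits}\le\frac{JP}2\Big[\frac1N+\sqrt{\frac{10\epsilon^2M}{JN}}\Big].$$
By (9) and the choice of $\epsilon$,
$$M\le2JP\quad\Longrightarrow\quad\mathbb E\,\#\text{hits}\le\alpha JP/2.\tag{14}$$

**Part (i).** Take $D=N+1$. A non-wasteful episode contributes at most $1$ to $\sum_{i,z}M_{i,z}$, by Lemma B.4(a). A wasteful episode contributes at most $N$, by (10). Thus $M\le JP+N\mathcal W$.

If $N\mathcal W\le JP$, then (14) applies. Otherwise, $(D-1)\mathcal W>JP\ge\#\text{hits}$. In either case, (13) gives
$$\mathbb E\,\mathrm{Reg}(T)\ge\alpha\epsilon JP/2\ge\alpha\epsilon T/4.\tag{15}$$

Up to factors depending only on $H$, we have $n\asymp g^{2d}$, $J\asymp g^{2d-1}$, and $nQ\asymp NJ\asymp g^{3d-1}$. Choose
$$g=\Big\lfloor c\min\big\{L^{1/(3d-1)},\,T^{1/(7d-1)}\big\}\Big\rfloor.$$
For sufficiently small $c=c(H)\le 1$ and sufficiently large $L,T$, the conditions (9) hold. Since $g^{7d-1}\le T$, we have $\epsilon\asymp\sqrt{g^{3d-1}/T}$. The right side of (15) is therefore of order
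$$\sqrt{g^{3d-1}T}\asymp\min\big\{\sqrt{LT},\ T^{(5d-1)/(7d-1)}\big\}.$$
Some instance has regret at least the average. Substituting $d=H/2$ proves (i).

**Part (ii).** Take $d=D=1$. There is one phase, so the budget is constant. Each episode contributes at most $1$ to $\sum_{i,z}M_{i,z}$, whatever its waste. Hence (14) applies, and (15) holds again. Here $n=12g$, $Q=3$, $N=4g$ and $J=1$. Choosing $g=\lfloor c\min\{L,T^{1/3}\}\rfloor$ gives $\epsilon T\asymp\sqrt{gT}\asymp\min\{\sqrt{LT},T^{2/3}\}$. ∎
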